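\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\g}{\mathbf{g}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Caus}{\operatorname{Caus}}
\newcommand{\SubR}{\operatorname{SubR}}

\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{Generic Singularities of the 3D-Contact Sub-Riemannian\\ Conjugate Loci of All Orders}
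\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the generic classification of the first 3D-contact sub-Riemannian conjugate locus, near its base point, to the conjugate loci of all orders. A small horizontal section of the whole caustic consists of infinitely many closed curves. For an open and dense set of structures, we classify the curve of each fixed order at every base point. For base points outside a discrete set, we determine simultaneously the cusps and self-intersections of all but a bounded number of the curves of a section.
\end{abstract}

\section{Introduction}

In contact sub-Riemannian geometry, a geodesic can carry arbitrarily many conjugate points without leaving a given neighbourhood of its origin. The germ of the \textit{caustic}, the set of critical values of the exponential map, therefore has infinitely many sheets. In dimension three, the two sheets made of first conjugate points are well understood. Their generic shapes were found by Agrachev \cite{A} and by Chakir, Gauthier and Kupka \cite{CGK}. The self-intersections of one sheet were classified in \cite{ACG}, and Bonnet, Gauthier and Rossi \cite{BGR} classified the pairs formed by the two sheets. We refer to \cite{ACGZ} for stability, to \cite{AG} for isoperimetric structures and charged particles, and to \cite{S} for higher dimensions. Geodesics making many turns spiral around Reeb orbits \cite{CHT}. To our knowledge, the generic singularities of the sheets that they envelop have not been classified. This is the purpose of the present paper.

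Let $(x,y,w)$ be normal coordinates at the base point $q$, and let $h=\sign(w)\sqrt{|w|/\pi}$. We show in Proposition \ref{prop:Sheets} that the section of the local caustic at a small height $h\neq0$ is the union of closed curves $\Gamma_n(h)$ and $\Omega_n(h)$, where $n\in\Z^*=\Z\setminus\{0\}$ and $nh>0$. They consist of the $(2|n|-1)$-th and $2|n|$-th conjugate points respectively. The curves $\Omega_n(h)$ are smooth and convex, so only the curves $\Gamma_n(h)$ need to be classified.

We use the \textit{symbols} of \cite{ACG,BGR}. A closed curve with six cusps has the symbol $(s_1,\dots,s_6)$ if its $j$-th arc carries $2s_j$ self-intersections. Symbols are read up to cyclic permutation and reversal. The seven symbols of the first conjugate locus are
\begin{gather*}
\Scal_1=(0,1,1,1,1,1),\quad \Scal_2=(2,1,1,1,1,1),\quad \Scal_3=(2,1,1,2,1,0),\\
\Scal_4=(\tfrac12,\tfrac12,1,0,0,1),\quad \Scal_5=(1,\tfrac12,\tfrac12,1,1,1),\quad
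\Scal_6=(\tfrac32,\tfrac12,1,1,0,1),\quad \Scal_7=(2,\tfrac12,\tfrac12,2,0,0).
\end{gather*}
We shall need an eighth one, $\Scal_8=(\frac12,0,\frac12,0,0,0)$. We also write $\Scal_0$ for the type of a curve with four cusps and no self-intersection.

\begin{thm}[Main result]
\label{thm:Main}
Let $M$ be a smooth $3$-manifold, and give the space $\SubR(M)$ of its contact sub-Riemannian structures the Whitney topology. There is an open and dense set $\Ecal\subset\SubR(M)$ with the following property. Each $(\Delta,\g)\in\Ecal$ determines a smooth curve $\Ccal\subset M$, possibly empty or disconnected, and pairwise disjoint discrete sets $\Dcal_n\subset\Ccal$, $n\in\Z^*\cup\{\infty\}$, such that the following holds at every base point $q$. Throughout, $nh>0$.
\begin{enumerate}
\item[(i)] If $q\notin\Ccal$, there is $h_0>0$ such that $\Gamma_n(h)$ has type $\Scal_0$ for all $n$ and all $|h|<h_0$.
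\item[(ii)] If $q\in\Ccal$ and $n$ is fixed, then for small $|h|$ the curve $\Gamma_n(h)$ has six cusps and a constant symbol $\Sigma_n$. This symbol is one of $\Scal_4,\dots,\Scal_7$ if $q\in\Dcal_n$, and one of $\Scal_1,\Scal_2,\Scal_3$ otherwise.
\item[(iii)] If $q\in\Ccal$, one can remove at most seven points from $\R$ so that $n\mapsto\Sigma_n$ is constant on each remaining interval. It equals $\Scal_1$ on the unbounded ones.
\item[(iv)] If $q\in\Ccal\setminus\Dcal_\infty$, there are numbers $0<\kappa_1\leq\kappa_2<\kappa_3$, given by \eqref{eq:Kappa}, and $N,h_0>0$ such that for all $n$ and all $|h|<h_0$, the curve $\Gamma_n(h)$ has type
\[
\begin{cases}
\Sigma_n &\text{if } |n|\leq\kappa_1h^{-2}-N,\\
\Scal_4 &\text{if } \kappa_1h^{-2}+N\leq|n|\leq\kappa_2h^{-2}-N,\\
\Scal_8 &\text{if } \kappa_2h^{-2}+N\leq|n|\leq\kappa_3h^{-2}-N,\\
\Scal_0 &\text{if } \kappa_3h^{-2}+N\leq|n|.
\end{cases}
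\]
\item[(v)] If $q\in\Dcal_\infty$, then \eqref{eq:Kappa} gives $0=\kappa_1<\kappa_2=\kappa_3$. For every $\eta>0$ and all small enough $|h|$, the curve $\Gamma_n(h)$ has type $\Scal_4$ if $\eta\leq|n|h^2\leq\kappa_3-\eta$, and type $\Scal_0$ if $|n|h^2\geq\kappa_3+\eta$.
\end{enumerate}
\end{thm}

The main theorem of \cite{BGR} is the case $n=\pm1$ of (i) and (ii). Since the sets $\Dcal_n$ are disjoint, at most one term of the whole sequence $(\Sigma_n)$ is among $\Scal_4,\dots,\Scal_7$. The independence of the two first sheets found in \cite{BGR} extends, at the level of germs, to any two indices (Proposition \ref{prop:Indep}). It does not extend to the whole caustic: (iii) restricts the sequence $(\Sigma_n)$, and the thresholds in (iv) are the same above and below the base point. By (iv), at a point of $\Ccal\setminus\Dcal_\infty$ the section at height $h$ contains $\kappa_3h^{-2}+O(1)$ curves with six cusps, and infinitely many with four. We do not determine the type of the boundedly many transitional curves left out by (iv), nor that of the curves left out by (v).

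The reduction of the symbols $\Scal_1,\dots,\Scal_7$ to the zeros of a trigonometric polynomial is due to \cite{ACG,CGK}. We reprove it in Lemma \ref{lem:Deltoid}, because we need a version that is uniform in $n$. The new ingredients are an expansion of all the sheets with a remainder uniform in $n$ (Proposition \ref{prop:Support}), and the bifurcation diagram of the resulting model (Lemma \ref{lem:Model}). No computer algebra is needed.

\section{3D-Contact sub-Riemannian manifolds and their conjugate loci}

We first fix the setting; see \cite{ABB} for background. A 3D-contact sub-Riemannian manifold is a $3$-manifold $M$ with a contact plane field $\Delta$ and a metric $\g$ on $\Delta$. If $(X_1,X_2)$ is a local orthonormal frame, the unit speed geodesics are the projections of the trajectories of the Hamiltonian $H(\lambda)=\frac12(\langle\lambda,X_1\rangle^2+\langle\lambda,X_2\rangle^2)$ on $\{H=\frac12\}$. The exponential map $\mathrm E_q(t,\lambda)$ is the position at time $t>0$ of the geodesic with initial covector $\lambda\in T_q^*M\cap\{H=\frac12\}$.

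\begin{Def}[Local caustic]
Let $U$ be a neighbourhood of $q$. The \textnormal{local caustic} $\Caus_U(q)$ is the set of values of $\mathrm E_q$ at its critical points $(t,\lambda)$ such that $\mathrm E_q((0,t],\lambda)\subset U$.
\end{Def}

\begin{thm}[Normal form \cite{ACG,CGK}]
\label{thm:NormalForm}
Each orthonormal basis of $\Delta_q$ determines a unique germ of coordinates $(x,y,w)$ at $q$ in which this basis extends to an orthonormal frame
\[
\begin{aligned}
X_1&=(1+y^2\beta)\partial_x-xy\beta\,\partial_y+\tfrac y2(1+\gamma)\partial_w,\\
X_2&=(1+x^2\beta)\partial_y-xy\beta\,\partial_x-\tfrac x2(1+\gamma)\partial_w,
\end{aligned}
\]
where $\beta,\gamma$ are smooth and $\beta,\gamma,\partial_x\gamma,\partial_y\gamma$ vanish on the $w$-axis. The coordinates depend smoothly on $q$ and on the basis. Each Taylor coefficient of $\beta$ and $\gamma$ is a smooth function of the basis and of a finite jet of the structure at $q$.
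\end{thm}

Put $z=x+iy$, and write covectors as $(p,r)\in\C\times\R$. We use two more standard facts \cite{A,ABB}.
\begin{enumerate}
\item[(F1)] The first conjugate time is $2\pi/|r(0)|+O(r(0)^{-2})$ as $|r(0)|\to\infty$.
\item[(F2)] For each $r_0$ there is $t_0>0$ such that the geodesics from $q$ with $|r(0)|\leq r_0$ are minimizing and free of conjugate points up to time $t_0$.
\end{enumerate}
Give $(x,y,w)$ the weights $(1,1,2)$. Up to rotation invariant terms and terms of weight at least $5$, the function $\gamma$ equals
\begin{equation}
\label{eq:Taylor}
\gamma^\flat=\Re\big(\chi z^2+b_1z|z|^2+bz^3+c_2z^2|z|^2+c_4z^4+d\,wz^2\big),\qquad \chi,b_1,b,c_2,c_4,d\in\C .
\end{equation}

We now rescale the geodesic equations. For $\epsilon>0$, set $z=\epsilon Z$, $r=\rho/\epsilon$ and $J=\Im(\bar Zp)$. Then
\[
H=\tfrac12|p|^2+KJ+\tfrac12K^2|Z|^2,\qquad K=\epsilon^2J\beta(\epsilon Z,w)-\tfrac\rho2\big(1+\gamma(\epsilon Z,w)\big).
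\]
In the time $s$ defined by $\mathrm ds=r\,\mathrm dt$, Hamilton's equations read
\begin{equation}
\label{eq:System}
\rho Z'=\nabla_pH,\qquad \rho p'=-\nabla_ZH,\qquad \rho w'=\epsilon^2\partial_\rho H,\qquad \rho\rho'=-\epsilon^2\partial_wH .
\end{equation}
We take the initial data $(Z,p,w,\rho)=(0,e^{i\varphi},0,\rho_0)$ with $\rho_0\in[\frac12,2]$. Changing the sign of the covector reverses time, so the geodesics with $r<0$ are obtained by letting $s<0$. The Heisenberg geodesics are
\[
Z^0=\tfrac2{\rho_0}\sin\tfrac s2\,e^{i(\varphi-s/2)},\qquad p^0=\cos\tfrac s2\,e^{i(\varphi-s/2)},\qquad w^0=\epsilon^2\,\frac{s-\sin s}{2\rho_0^2}.
\]
In this section, every estimate $O(\cdot)$ also holds for the derivatives of any fixed order in the parameters of the geodesics, namely $(s,\varphi,\rho_0)$ and the coordinates which later replace them. The constants are independent of $\epsilon,s,n,h$, and locally uniform in $q$.

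\begin{lem}[Long-time estimate]
\label{lem:Averaging}
There is $\tau_0>0$ such that, as long as $\tau=\epsilon^2(1+|s|)\leq\tau_0$,
\[
(Z,p,\rho)=(Z^0,p^0,\rho_0)+O(\tau),\qquad w=w^0+O(\tau^2).
\]
\end{lem}

\begin{proof}
This is the first step of the classical averaging method. Since $\gamma=O(|z|^2)$, the vector field \eqref{eq:System} is $Y_0+\epsilon^2Y_1$, with $Y_1$ smooth in $(\epsilon,Z,p,w,\rho)$. The flow $\Psi_s$ of $Y_0$ fixes $(w,\rho)$. It is $2\pi$-periodic, because $V=p-i\rho Z/2$ satisfies $V'=-iV$ and $\rho Z'=V$.

Thus $\zeta=\Psi_{-s}(Z,p,w,\rho)$ solves $\zeta'=\epsilon^2\tilde Y(s,\epsilon,\zeta)$, where $\tilde Y$ is periodic in $s$, hence bounded with all its derivatives near the compact set of initial data. Gronwall's lemma, applied to this equation and to its variational equations, gives $\zeta(s)=\zeta(0)+O(\tau)$ with all derivatives. This proves the first estimate. It implies $w'=(w^0)'+O(\epsilon^2\tau)$, and the second follows by integration.
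\end{proof}

\begin{prop}[Sheets of the local caustic]
\label{prop:Sheets}
For any contact structure and any small enough neighbourhood $U$ of $q$, there is $h_0>0$ such that for $0<|h|<h_0$, the section of $\Caus_U(q)$ at height $h$ is
\[
\bigcup_{nh>0}\Gamma_n(h)\cup\Omega_n(h).
\]
The closed curves $\Gamma_n(h)$ and $\Omega_n(h)$ do not depend on $U$, and consist of $(2|n|-1)$-th and $2|n|$-th conjugate points respectively. Each $\Omega_n(h)$ is smooth, embedded and strictly convex.
\end{prop}

\begin{proof}
Given $n$ and $h$ with $nh>0$, we set from now on
\[
\epsilon=|h|/\sqrt{|n|},
\]
so that the plane of height $h$ is $\{w=\pi n\epsilon^2\}$. Let $W_n$ be the window of times $s=2\pi n+\sigma$ with $\sign(n)\sigma\in[-\frac\pi2,\frac{3\pi}2]$. These windows cover $\{|s|\geq\frac{3\pi}2\}$. On $W_n$ we have $\tau=O(h^2)$, and the equation of the plane is
\[
\frac{s-\sin s}{2\pi n}\,\rho_0^{-2}+O(h^2)=1 .
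\]
The fraction lies in $[0.9,2]$. For small $h$, this equation therefore has a unique solution $\rho_0(\sigma,\varphi)\in[\frac12,2]$, which is nondegenerate. The critical points of $\mathrm E_q$ over the plane are then those of the map
\begin{equation}
\label{eq:Slice}
(\sigma,\varphi)\mapsto Z=A_n(\sigma)e^{i(\varphi-\sigma/2)}+O(h^2),\qquad A_n(\sigma)=2\sin\tfrac\sigma2\,\sqrt{\frac{2\pi n}{s-\sin s}} .
\end{equation}
Up to $O(h^2)$, its Jacobian is
\[
A_nA_n'=\frac{4\pi ns}{(s-\sin s)^2}\,\sin\tfrac\sigma2\,\Big(\cos\tfrac\sigma2-\tfrac2s\sin\tfrac\sigma2\Big).
\]
This function is smooth in $(\sigma,1/n)$, and equals $\sin\sigma$ when $1/n=0$. For every $n$, including $n=\pm\infty$, it has exactly two zeros in the window, both simple: $\sigma=0$ and one with $\frac\pi2<|\sigma|\leq\pi$. By compactness, for small $h$ and all $n$, the critical set of \eqref{eq:Slice} consists of two circles, $O(h^2)$-close to those of the model. We call their images $\Gamma_n(h)$ and $\Omega_n(h)$. In the variable $Z$, the second is an $O(h^2)$ perturbation of a round circle whose radius is bounded below, so it is embedded and strictly convex.

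The same comparison applies to the Jacobian of $(s,\varphi,\rho_0)\mapsto(Z,w/\pi n\epsilon^2)$, whose model has the same two simple zeros. Hence each geodesic under consideration has exactly two conjugate times in each window that it crosses. By (F1) it has none with $|s|\leq\frac{3\pi}2$. This gives the order of the conjugate points.

The geodesics used above satisfy $z=O(|h|)$ and $w=O(h^2)$, so they stay in $U$ when $h$ is small. Conversely, decrease $\tau_0$ and fix a large $r_0$. If $U$ is small, (F2) shows that geodesics with $|r(0)|\leq r_0$ leave $U$ before any conjugate point. To the others we apply Lemma \ref{lem:Averaging} at the scale $1/|r(0)|$. It gives
\[
w=\frac{s-\sin s}{2r(0)^2}\,\big(1+O(\tau_0)\big)\qquad\text{for }|s|\geq1,\ \tau\leq\tau_0 .
\]
So they leave $U$ before $\tau$ reaches $\tau_0$. A conjugate point met earlier lies in some window $W_n$. By the last formula its height satisfies $nh>0$ and $|r(0)h|/\sqrt{|n|}\in[\frac12,2]$. It therefore belongs to $\Gamma_n(h)\cup\Omega_n(h)$.
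\end{proof}

We describe $\Gamma_n(h)$ by a support function. To $f\in C^\infty(\Sbb^1)$ one associates the curve
\[
\Phi_f(\psi)=\big(f(\psi)+if'(\psi)\big)e^{i\psi},\qquad\text{which satisfies}\qquad \Phi_f'=iR_fe^{i\psi},\quad R_f=f+f'' .
\]
Such curves are classically called \textit{hedgehogs}; see e.g. \cite{AFITT}. The simple zeros of $R_f$ are ordinary cusps, and adding a first harmonic to $f$ translates the curve. Set
\begin{equation}
\label{eq:Pn}
\nu_n=15c_2-\tfrac{35}{12}\,i\,d+2\pi n\,d,\qquad \mu=12c_4,\qquad P_n(\psi)=\Im\big(\nu_ne^{2i\psi}+\mu e^{4i\psi}\big).
\end{equation}

\begin{prop}[Uniform expansion of the sheets]
\label{prop:Support}
The curve $\Gamma_n(h)$ is parametrized by $z=\pi n\epsilon^3\Phi_F(\psi)$, where, uniformly in $n$,
\begin{equation}
\label{eq:Support}
F=\Im\Big(4\chi e^{2i\psi}+5\epsilon b_1e^{i\psi}+\tfrac{15}2\epsilon be^{3i\psi}\Big)+\epsilon^2P_n(\psi)+O\big(h^2(|\chi|+\epsilon+h^2)\big).
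\end{equation}
For fixed $n$, the function $F$ extends smoothly to $\epsilon$ near $0$, and $F(-\epsilon,\psi+\pi)=F(\epsilon,\psi)$. Its Taylor coefficient $G_n(\psi)$ of $\epsilon^4$ is a smooth function of $\psi$ and of the coefficients of $\beta,\gamma$ of weight at most $6$. Adding $\Re(c_6z^6)$ to $\gamma$ adds $24\Im(c_6e^{6i\psi})$ to $G_n$.
\end{prop}

\begin{proof}
Put $\eta=|\chi|+\epsilon+h^2$.

\textit{Step 1: the angular momentum.} Let the subscript $\theta$ denote the derivative along $x\partial_y-y\partial_x$. Since $J$ generates the rotations,
\begin{equation}
\label{eq:Torque}
J'=(J+K|Z|^2)\big(\tfrac12\gamma_\theta-\epsilon^2\rho^{-1}J\beta_\theta\big),
\end{equation}
where $\beta_\theta,\gamma_\theta$ are evaluated at $(\epsilon Z,w)$. Let $|s|\leq2\pi(|n|+1)$. Lemma \ref{lem:Averaging} gives $J=O(h^2)$ and $w=O(h^2)$. Moreover $\beta_\theta=O(\epsilon)$, and $\gamma_\theta-\gamma^\flat_\theta=O(\epsilon^5+\epsilon^3h^2+\epsilon^2h^4)$. Since $\epsilon^2\leq h^2$, the same lemma yields
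\[
J'=-\tfrac{\rho_0}4|Z^0|^2\gamma_\theta^\flat(\epsilon Z^0,w^0)+O(\epsilon^2h^2\eta).
\]
The first term is $O(\epsilon^2\eta)$. Integrating, we get $J=O(h^2\eta)$ and
\begin{equation}
\label{eq:J}
J=-\frac{\rho_0}4\int_0^s|Z^0|^2\gamma_\theta^\flat(\epsilon Z^0,w^0)\,\mathrm ds+O(h^4\eta).
\end{equation}

\textit{Step 2: the support function.} On the plane of height $h$ and near $\sigma=0$, write $p=|p|e^{i\theta}$ and $Z=(u+iv)e^{i\theta}$. Since $(u,\theta)=(A_n(\sigma),\varphi-\sigma/2)+O(h^2)$, we can use $(u,\theta)$ as coordinates. We have $v=-J/|p|=O(h^2\eta)$. When $u=0$, we have $(\sigma,\varphi,\rho_0,|p|)=(0,\theta,1,1)+O(h^2)$. Hence \eqref{eq:J} gives
\begin{equation}
\label{eq:v}
v(0,\theta)=\frac14\int_0^{2\pi n}|Z^0|^2\gamma^\flat_\theta(\epsilon Z^0,w^0)\,\mathrm ds+O(h^4\eta),
\end{equation}
where the integral is taken with $\varphi=\theta$ and $\rho_0=1$.

The Jacobian of $(u,\theta)\mapsto Z$ is $u+\partial_\theta v+v\,\partial_uv$, so $u=O(h^2\eta)$ on the critical circle. There, the image of the differential is spanned by $(1+i\partial_uv)e^{i\theta}$. Parametrize this circle by
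\[
\psi=\theta+\arctan\partial_uv-\tfrac\pi2=\theta-\tfrac\pi2+O(h^2\eta),
\]
and write $Z=-(f+i\tilde f)e^{i\psi}$ on it. Since $\mathrm dZ/\mathrm d\psi$ is parallel to $ie^{i\psi}$, we have $\tilde f=f'$. Moreover $f(\psi)=v(0,\psi+\frac\pi2)+O(h^4\eta^2)$. We set $F=-f/(\pi n\epsilon^2)$.

\textit{Step 3: the coefficients.} If $l-m$ is even, the mean value of $(2\sin\frac s2)^{l+2}e^{-ims/2}$ is $(-i)^m\binom{l+2}{(l+2-m)/2}$. By \eqref{eq:v}, a term $\Re(c\,z^m|z|^{l-m})$ of $\gamma$ therefore contributes
\begin{equation}
\label{eq:Monomial}
\frac m2\binom{l+2}{(l+2-m)/2}\,\epsilon^{l-2}\,\Im(ce^{im\psi})
\end{equation}
to $F$. For the first five terms of \eqref{eq:Taylor}, the numerical factors are $4,5,\frac{15}2,15,12$. For the last one, we use $(2\sin\frac s2)^4e^{-is}=e^{is}-4+6e^{-is}-4e^{-2is}+e^{-3is}$. With $S=2\pi n$, this gives
\[
I=\int_0^S(s-\sin s)\big(2\sin\tfrac s2\big)^4e^{-is}\,\mathrm ds=-2S^2+\tfrac{10}3iS+\tfrac52iS .
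\]
The contribution to $F$ is $-\frac{\epsilon^2}{2S}\Im(Ide^{2i\psi})=\epsilon^2\Im\big((S-\frac{35}{12}i)de^{2i\psi}\big)$. This proves \eqref{eq:Support}.

\textit{Step 4: fixed $n$.} In the variables $(Z,p,w/\epsilon^2,\rho)$, the system \eqref{eq:System} and the equation of the plane are smooth across $\epsilon=0$. By the implicit function theorem, so is $f$. Since $f=O(\epsilon^2)$, so is $F$. The symmetry of $F$ comes from the invariance of the system under $(\epsilon,Z,p)\mapsto(-\epsilon,-Z,-p)$. The $6$-jet of $f$ in $\epsilon$ depends smoothly on that of the system, which involves only coefficients of weight at most $6$.

Adding $\Re(c_6z^6)$ to $\gamma$ changes the solutions by $O(\epsilon^6)$. The right-hand side of \eqref{eq:Torque} is $O(\epsilon^2)$. So, up to $O(\epsilon^8)$, both $J$ and $f$ change only through the integral of the new term along $Z^0$. Formula \eqref{eq:Monomial} with $l=m=6$ gives the factor $24$.
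\end{proof}

For $n=\pm1$, this agrees with the coefficients $A_\pm,B_\pm,C,D$ obtained by computer in \cite[formula (6)]{BGR}: one has $3\nu_{\pm1}=B_\pm+iA_\pm$ and $3\mu=-D-iC$.

\section{Generic singularities of the whole caustic}

This section contains the proof of Theorem \ref{thm:Main}. We first study the hedgehogs that appear in \eqref{eq:Support}, and then construct $\Ecal$. Functions on the circle are measured in the $C^8$ norm.

\begin{Def}[Crossings and regular support functions]
A self-intersection, or \textnormal{crossing}, of $f$ is an unordered pair of distinct points $\psi,\tilde\psi\in\Sbb^1$ with $\Phi_f(\psi)=\Phi_f(\tilde\psi)$. We call $f$ \textnormal{regular} if the zeros of $R_f$ are simple and $R_f(\psi)R_f(\tilde\psi)\sin(\psi-\tilde\psi)\neq0$ at every crossing.
\end{Def}

If a crossing bounds an interval of length less than $\pi$, then $R_f(\psi)\sin(\psi-\psi_*)$ has zero integral on it for every $\psi_*$. Consequently,
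\begin{equation}
\label{eq:Rolle}
R_f\text{ changes sign at least twice inside this interval, or vanishes identically on it.}
\end{equation}
So the crossings of functions close to a regular one stay away from the diagonal. Those of a regular function are nondegenerate zeros of $\Phi_f(\psi)-\Phi_f(\tilde\psi)$. Hence regular functions form an open set. On this set, the number of cusps and the pairs of arcs that cross are locally constant. The astroid $\sin2\psi$ is regular of type $\Scal_0$. The function $\sin3\psi$ gives a deltoid, a simple closed curve, described twice.

Put $\psi_j=j\pi/3$ and $I_j=(\psi_{j-1},\psi_j)$ for $j\in\Z/6\Z$. For $f$ close to $\sin3\psi$, \textit{arc $j$} is the interval between consecutive cusps which is close to $I_j$.

\begin{lem}[Splitting of the double deltoid]
\label{lem:Deltoid}
Let $P$ be a $\pi$-periodic trigonometric polynomial whose zeros are at most double, with no double zero at any $\psi_j$. Let $f=\sin3\psi+\lambda(P+e)$, where $\lambda\to0^+$ and $e\to0$. Assume that:
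\begin{enumerate}
\item[(a)] if $P$ vanishes at some $\psi_j$, then $e=O(\lambda)$;
\item[(b)] if $P$ has double zeros, then the $\pi$-periodic part of $e$ is $\lambda^2G+o(\lambda^2)$, with $G\neq0$ at these zeros.
\end{enumerate}
Let $m_j$ be the number of simple zeros of $P$ in $I_j$, plus twice the number of its double zeros in $I_j$ with $GP''<0$. Then $f$ is eventually regular with six cusps, and its crossings are the following.
\begin{enumerate}
\item[(i)] There are $m_j$ crossings between the arcs $j$ and $j+3$.
\item[(ii)] There is one crossing near each pair $\{\psi_j,\psi_{j+3}\}$ with $P(\psi_j)\neq0$. Its point near $\psi_j$ lies on the arc $l\in\{j,j+1\}$ such that $(-1)^lP(\psi_j)>0$.
\end{enumerate}
In particular, $2s_j$ is $m_j$ plus the number of endpoints of $I_j$ at which $(-1)^jP>0$.
\end{lem}

\begin{proof}
Write $f=f_o+\lambda Q$, where $f_o(\psi+\pi)=-f_o(\psi)$ and $Q$ is $\pi$-periodic. Then $Q\to P$, and both $R_f$ and $R=R_{f_o}$ tend to $-8\sin3\psi$. So there are six cusps. By \eqref{eq:Rolle} and the injectivity of the deltoid, all crossings have the form $\{\sigma+\tau,\sigma+\pi-\tau\}$ with $\tau\to0$. It suffices to consider $\sigma$ modulo $\pi$. The equation of a crossing is
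\[
\Phi_{f_o}(\sigma+\tau)-\Phi_{f_o}(\sigma-\tau)+\lambda\big(\Phi_Q(\sigma+\tau)+\Phi_Q(\sigma-\tau)\big)=0 .
\]
After division by $2e^{i\sigma}$, its real and imaginary parts are
\begin{align}
\lambda\big(Q(\sigma)+\tau^2A_1\big)&=\tau^3\big(\tfrac13R'(\sigma)+\tau^2A_2\big),\label{eq:Real}\\
\lambda\big(Q'(\sigma)+\tau^2A_3\big)&=-\tau\big(R(\sigma)+\tau^2A_4\big),\label{eq:Imag}
\end{align}
where the functions $A_l(\sigma,\tau)$ are bounded in $C^2$.

\textit{Away from the $\psi_j$.} Equation \eqref{eq:Imag} has a unique small solution $\tau=\lambda Q'(\sigma)B(\sigma)$, with $B$ close to $-1/R$. Then \eqref{eq:Real} becomes $Q+\lambda^2(Q')^2\tilde B=0$, with $\tilde B$ bounded in $C^2$. There is one solution near each simple zero of $P$, and none away from the zeros of $P$. Near a double zero, the left-hand side is strictly convex or concave, and equals $P+\lambda^2\tilde G$ with $\tilde G$ close to $G$. There are two solutions, at distance of order $\lambda$ from the zero, if $GP''<0$, and none otherwise. At all these solutions $Q'\neq0$. Hence $\tau\neq0$ and the regularity condition holds.

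\textit{Near $\psi_j$, when $P(\psi_j)\neq0$.} Taking cube roots in \eqref{eq:Real} gives a unique small solution $\tau=\lambda^{1/3}B(\sigma)$, with $B$ close in $C^1$ to $(3P/R')^{1/3}$. Then \eqref{eq:Imag} becomes $R(\sigma)=O(\lambda^{2/3})$, the estimate being in $C^1$. It has exactly one solution, $\sigma=\psi_j+O(\lambda^{2/3})$. The cusps are within $O(\lambda)$ of $\psi_j$ and $\psi_{j+3}$, while $|\tau|$ is of order $\lambda^{1/3}$. So the regularity condition holds. The point $\sigma+\tau$ lies on the arc $j+1$ exactly when $PR'>0$ at $\psi_j$. Since $R'(\psi_j)\to24(-1)^{j+1}$, this is (ii).

\textit{Near $\psi_j$, when $P(\psi_j)=0$.} Suppose that there are crossings with $\sigma\to\psi_j$. Let $\sigma_j$ be the zero of $R$ near $\psi_j$. Put $\xi=\sigma-\sigma_j$, $\varrho=|\xi|+|\tau|$ and $r_j=24(-1)^{j+1}$. Equation \eqref{eq:Imag} gives
\[
\lambda P'(\psi_j)=-r_j\tau(\xi+o(\varrho)).
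\]
Thus $\tau\neq0$ and $\lambda=o(\varrho)$. By (a) we have $Q(\sigma_j)=O(\lambda)$, so \eqref{eq:Real} gives
\[
\lambda P'(\psi_j)(\xi+o(\varrho))=\tfrac13r_j\tau^3(1+o(1)).
\]
Together these yield $\xi^2+\frac13\tau^2=o(\varrho^2)$, which is absurd.
\end{proof}

Let us apply this to $P=\Im(\nu e^{2i\psi}+\mu e^{4i\psi})$. Counted with multiplicity, its number of zeros modulo $\pi$ is even and at most four. Moreover $P(\psi_0)+P(\psi_1)+P(\psi_2)=0$.

If these three values are nonzero, exactly two of $m_1,m_2,m_3$ are odd. An odd $m_j$ gives $2s_j=2s_{j+3}=m_j+1$, and an even one gives $\{2s_j,2s_{j+3}\}=\{m_j,m_j+2\}$.

If exactly one value is zero, we relabel so that $P(\psi_0)=0$ and $P(\psi_1)<0<P(\psi_2)$. Then $m_2$ is odd, $m_1+m_2+m_3\in\{1,3\}$, and
\[
2s=(m_1+1,\,m_2+1,\,m_3,\,m_1,\,m_2+1,\,m_3+1).
\]
Up to symmetry, the possibilities are therefore
\begin{equation}
\label{eq:Table}
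\begin{array}{c|ccc|cccc}
&\multicolumn{3}{c|}{\text{no zero at the }\psi_j}&\multicolumn{4}{c}{\text{one zero, at }\psi_0}\\ \hline
(m_1,m_2,m_3)&(1,1,0)&(1,1,2)&(3,1,0)&(0,1,0)&(1,1,1)&(2,1,0)&(0,3,0)\\
\text{symbol}&\Scal_1&\Scal_2&\Scal_3&\Scal_4&\Scal_5&\Scal_6&\Scal_7
\end{array}
\end{equation}

When $|n|$ is of order $h^{-2}$, the term $2\pi n\epsilon^2d$ in \eqref{eq:Support} is as large as $\epsilon b$. This leads to the model
\[
f_c=\sin3\psi-\Im(ce^{2i\psi}),\qquad c\in\C .
\]
We have $f_c(\psi+\frac\pi3)=-f_{e^{-i\pi/3}c}(\psi)$ and $f_c(-\psi)=-f_{\bar c}(\psi)$. So it is enough to study $c=te^{i\alpha}$ with $t>0$ and $\alpha\in[0,\frac\pi6]$. For $m\geq0$ and $y=m^2$, put
\[
g(m)=\frac23\arctan\frac{m(3+y)}{5+3y}-\arctan\frac{2m}{5+3y},\qquad\text{so that}\quad
g'(m)=\frac{8y(5+y)(5+3y)}{(1+y)(25+9y)(25+14y+y^2)} .
\]
Thus $g$ is an increasing bijection from $[0,\infty]$ onto $[0,\frac\pi3]$. We define a decreasing bijection $T:[0,\frac\pi3]\to[0,4]$ and three thresholds by
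\begin{equation}
\label{eq:Thresholds}
\begin{gathered}
T(g(m))=4\sqrt{\frac{25+9y}{(1+y)(25+14y+y^2)}},\\
t_1=T(\tfrac\pi3-\alpha),\qquad t_2=T(\alpha),\qquad t_3=\sup_{0<\psi<\pi/3}\frac{8\sin3\psi}{3\sin(2\psi+\alpha)} .
\end{gathered}
\end{equation}

\begin{lem}[From the double deltoid to the astroid]
\label{lem:Model}
Let $c=te^{i\alpha}$ with $t>0$ and $\alpha\in[0,\frac\pi6]$.
\begin{enumerate}
\item[(i)] If $\alpha>0$ then $0<t_1\leq t_2<t_3$. If $\alpha=0$ then $t_1=0$ and $t_2=t_3=4$. The function $f_c$ is regular of type $\Scal_1$, $\Scal_4$, $\Scal_8$, $\Scal_0$ for $t$ in $(0,t_1)$, $(t_1,t_2)$, $(t_2,t_3)$, $(t_3,\infty)$ respectively.
\item[(ii)] Fix $\alpha>0$ and let $t$ range over a compact subset of $(0,\infty)$. There is a constant $\Lambda$ such that $f_c+e$ is regular, and has the type of $f_c$, whenever $\|e\|$ is small and $\min_l|t-t_l|>\Lambda\|e\|$.
\end{enumerate}
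\end{lem}

\begin{proof}
Write $R=R_{f_c}=-8\sin3\psi+3\Im(ce^{2i\psi})$.

\textit{Step 1: crossings.} Write a pair of points as $\sigma\pm\delta$ with $0<\delta\leq\frac\pi2$, and put $k=\cos\delta$. It is a crossing if and only if $\int_{-\delta}^\delta R(\sigma+x)e^{ix}\,\mathrm dx=0$. The real and imaginary parts of this integral are
\[
2\sin\delta\,\big((1+2k^2)\Im(ce^{2i\sigma})-8k^3\sin3\sigma\big),\qquad
4\sin^3\delta\,\big(\Re(ce^{2i\sigma})-4k\cos3\sigma\big).
\]
The condition is therefore
\begin{equation}
\label{eq:C}
c=C(k,\sigma):=4ke^{-2i\sigma}(\cos3\sigma+ia\sin3\sigma),\qquad a=\frac{2k^2}{1+2k^2}.
\end{equation}
Since $c\neq0$, we have $k\neq0$. So crossings correspond bijectively to the solutions $(k,\sigma)\in(0,1)\times\Sbb^1$ of \eqref{eq:C}. We note that
\begin{equation}
\label{eq:Arg}
\partial_\sigma\arg C=\frac{3a}{\cos^23\sigma+a^2\sin^23\sigma}-2,\qquad
\partial_k\arg C=\frac{a'(k)\sin3\sigma\cos3\sigma}{\cos^23\sigma+a^2\sin^23\sigma}.
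\end{equation}

\textit{Step 2: cusps.} The system $R(\sigma)=R'(\sigma)=0$ is equivalent to $c=C(1,\sigma)$. One also has $R''(\sigma)=0$ if and only if $\sin3\sigma=0$, which forces $\alpha=0$. By \eqref{eq:Arg} with $a=\frac23$, the argument of $C(1,\cdot)$ is strictly increasing, and it makes one turn. So there is exactly one $t_*$ for which $R$ has a multiple zero, and this zero is unique. The limits $t\to0$ and $t\to\infty$ show that there are six cusps for $t<t_*$ and four for $t>t_*$.

If $\alpha=0$, then $t_*=4=t_3$. If $\alpha>0$, the function whose supremum defines $t_3$ is positive on $(0,\frac\pi3)$ and vanishes at both ends. Its critical points give multiple zeros of $R$, so it has only one. Hence $t_*=t_3$, and the two cusps which merge at $t_3$ are the ends of the arc $1$. Here the arcs are labelled by continuity from $t=0$.

\textit{Step 3: there is no crossing for $t\geq t_3$.} If $c=C(k,\sigma)$ with $0<k<1$, then
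\begin{equation}
\label{eq:uv}
\begin{gathered}
R(\sigma+x)=-4\big(u(x)\cos3\sigma+v(x)\sin3\sigma\big),\\
u=2\sin3x-3k\sin2x,\qquad v=2\cos3x-3ka\cos2x .
\end{gathered}
\end{equation}
With $X=\cos x$, we have $u=2\sin x\,(4X^2-3kX-1)$. So $u$ has six simple zeros, at which $X$ takes values $1>X_+>0>X_->-1$. We have $v>0$ at $X=1$ and $v<0$ at $X=-1$. At $X=X_\pm$ we have $3k=(4X^2-1)/X$, and hence
\[
(1+2k^2)Xv=8X^4-6X^2-2k^2=\frac{2(X^2-1)(36X^4-7X^2+1)}{9X^2}<0 .
\]
Thus $v$ alternates in sign at the zeros of $u$. It follows that $R$, which has degree three, has six simple zeros. So $t<t_3$.

\textit{Step 4: crossings through a cusp.} The expression $\Phi_{f_c}(\sigma+\delta)-\Phi_{f_c}(\sigma-\delta)$ is affine in $c$, with invertible linear part. Its Jacobian in $(\sigma,\delta)$ is a nonzero multiple of $R(\sigma+\delta)R(\sigma-\delta)\sin2\delta$. So the critical points of $C$ are exactly the crossings which contain a cusp. We have
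\[
u(\delta)=-2\sin^3\delta,\qquad v(\delta)=-2k\sin^2\delta\;\frac{3+2k^2}{1+2k^2}.
\]
By \eqref{eq:uv}, the points $\sigma\pm\delta$ are never both cusps. With $m=\tan\delta$, one of them is a cusp if and only if
\[
\tan3\sigma=\pm\frac{m(3+m^2)}{5+3m^2}.
\]
We substitute this in \eqref{eq:C}, using $a=2/(3+m^2)$ and $C(k,\sigma+\frac\pi3)=e^{i\pi/3}C(k,\sigma)$. The critical set consists of twelve arcs, on which
\begin{equation}
\label{eq:CritValues}
C=T(g(m))\,e^{i(j\pi/3\,\mp\,g(m))},\qquad 0<m<\infty,\quad j\in\Z/6\Z .
\end{equation}
If $\alpha>0$, exactly two critical points lie over the ray $\arg c=\alpha$. They correspond to $t=t_1$ and $t=t_2$, and $t_2<t_3$ by Step 3. If $\alpha=0$, there is none. In both cases $f_c$ is regular for $t\notin\{t_1,t_2,t_3\}$, and of type $\Scal_0$ for $t>t_3$.

\textit{Step 5: symbols.} For small $t$, we apply Lemma \ref{lem:Deltoid} with $P=-\sin(2\psi+\alpha)$ and $e=0$. If $\alpha=0$ we get $\Scal_4$, which settles this case. If $\alpha>0$ we get $\Scal_1$, and the five crossings join the arcs
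\[
\{6,3\},\quad\{3,1\},\quad\{1,5\},\quad\{5,2\},\quad\{2,6\}.
\]
Let $L=\{\arg C=\alpha\}\subset(0,1)\times\Sbb^1$. It is a smooth curve, because the two derivatives \eqref{eq:Arg} have no common zero when $0<a<\frac23$. It has five ends at $k=0$, given by the five crossings as $t\to0$. It has one end at $k=1$, because $\partial_\sigma\arg C>0$ at the unique point with $\arg C(1,\sigma)=\alpha$. So $L$ has three non-compact components.

On two of them, $t=|C|$ tends to $0$ at both ends, and therefore has a maximum. By Step 4 these maxima are $t_1$ and $t_2$, and $t$ has no other critical point on $L$. Hence $L$ has no compact component, and $t$ maps the third component diffeomorphically onto $(0,t_3)$.

Along $L$, the pair of arcs that cross can change only at a critical point. On the third component, the interval $(\sigma-\delta,\sigma+\delta)$ shrinks to the double zero of $R$. By \eqref{eq:Rolle} and Step 2, it eventually contains the two ends of the arc $1$ and no other cusp. So this component carries the crossing $\{2,6\}$.

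At each maximum, two crossings merge into a pair containing only one cusp, so they have an arc in common. The only such pairing of the four other crossings matches $\{6,3\}$ with $\{3,1\}$, and $\{1,5\}$ with $\{5,2\}$. Removing one of these pairs leaves $2s=(1,2,0,0,2,1)$ or $2s=(1,1,2,0,0,2)$, and both give $\Scal_4$. Removing both leaves $\Scal_8$. This proves (i).

\textit{Step 6: proof of (ii).} It suffices to show that if $e$ is small and $f_c+e$ is not regular, then $t=t_l+O(\|e\|)$ for some $l$. Indeed, we then apply this along the segment from $0$ to $e$.

Suppose that $R_{f_c+e}$ has a multiple zero $\sigma$. Then $c=C(1,\sigma)+O(\|e\|)$. The curve $C(1,\cdot)$ meets the ray transversally, so $t=t_3+O(\|e\|)$.

Otherwise, some crossing $\sigma\pm\delta$ violates the regularity condition. As $e\to0$, the number $k$ stays away from $0$, since $f_c$ has no antipodal crossing. So one of $\sigma\pm\delta$ is a cusp. Then $k$ also stays away from $1$, since \eqref{eq:Rolle} would produce a triple zero of $R$ in the limit. Step 1 now gives $c=C(k,\sigma)+O(\|e\|)$. By \eqref{eq:uv}, we get $\pm u(\delta)\cos3\sigma+v(\delta)\sin3\sigma=O(\|e\|)$. So $(k,\sigma)$ is within $O(\|e\|)$ of the critical set, and $c$ is within $O(\|e\|)$ of a point \eqref{eq:CritValues}. As $T$ is smooth on $(0,\frac\pi3)$, we obtain $t=t_l+O(\|e\|)$ with $l\in\{1,2\}$.
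\end{proof}

We turn to genericity. If $b\neq0$, we call \textit{cuspidal angles} the three zeros of $\Im(be^{3i\psi})$ in $\R/\pi\Z$. They are the $\psi_j$ when the coordinates are rotated so that $b>0$. We complete \eqref{eq:Pn} with $P_\infty=\Im(de^{2i\psi})=\lim_{|n|\to\infty}P_n/(2\pi n)$, and define
\[
\Ccal=\{q\in M:\chi=0\},\qquad \Dcal_n=\{q\in\Ccal: P_n\text{ vanishes at a cuspidal angle}\}.
\]
Reversing the orientation of $\Delta_q$ changes the signs of $h$ and $n$. We choose this orientation continuously along $\Ccal$, except possibly at one point of each compact component.

\begin{lem}[Generic structures]
\label{lem:Generic}
There is an open and dense set $\Ecal\subset\SubR(M)$ for whose elements $\Ccal$ is a smooth curve, each $\Dcal_n$ is discrete, and the following holds at every point of $\Ccal$.
\begin{enumerate}
\item[(G1)] The coefficients $b,d,\mu$ are nonzero.
\item[(G2)] At most one pair $(n,\psi)$, with $n\in\Z^*\cup\{\infty\}$ and $\psi$ cuspidal, satisfies $P_n(\psi)=0$.
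\item[(G3)] For $n\in\Z^*$, every multiple zero of $P_n$ is double, is not cuspidal, and is not a zero of $G_n$.
\end{enumerate}
\end{lem}

\begin{proof}
We follow the transversality scheme of \cite{ACG,BGR}; the additional point is that there are infinitely many conditions. Let $\Vcal$ be the space of Taylor coefficients of weight at most $6$ of the pairs $(\beta,\gamma)$ allowed in Theorem \ref{thm:NormalForm}. Choose locally an orthonormal basis depending smoothly on the $0$-jet of the structure. We obtain a smooth map from a space of finite jets of structures to $\Vcal$. It is a submersion: varying $\beta$ and $\gamma$ in fixed normal coordinates gives a local section through any jet. All the conditions below are independent of the basis, up to the change $n\mapsto-n$.

Let $\Bcal\subset\{\chi=0\}\subset\Vcal$ be the set where one of (G1)--(G3) fails. We claim that it is covered by countably many submanifolds of codimension at least $2$ in $\{\chi=0\}$. This is clear for (G1), which we now assume. A failure of (G2) imposes two independent real affine equations on $(c_2,d)$. Next, $\psi$ is a multiple zero of $P_n$ if and only if
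\begin{equation}
\label{eq:Astroid}
\nu_n=-\tfrac12\big(3\mu e^{2i\psi}+\bar\mu e^{-6i\psi}\big),
\end{equation}
and it has order at least three if and only if moreover $\mu e^{4i\psi}\in\R$. So a triple zero, or a multiple cuspidal zero, leaves finitely many values for $\nu_n$, each depending smoothly on $(b,\mu)$. Finally, a double zero $\psi$ defines locally a smooth hypersurface, on which $\psi$ is smooth. This hypersurface and $\psi$ do not depend on $c_6$. By Proposition \ref{prop:Support}, the function $G_n(\psi)$ has a nonzero differential with respect to $c_6$. The claim follows.

The set $\Bcal$ is closed. Indeed, consider a sequence in $\Bcal$ whose limit satisfies (G1), and pass to subsequences as needed. If (G3) fails along it, then \eqref{eq:Astroid} gives $|\nu_n|\leq2|\mu|$. This bounds $n$, so (G3) fails in the limit. If (G2) fails along it, the two pairs converge, since $\Z^*\cup\{\infty\}$ is compact. When their limits differ, (G2) fails in the limit. When they agree, the pairs eventually have the same angle $\psi$ and different indices. Since $P_n(\psi)$ is affine in $n$ with slope $2\pi P_\infty(\psi)$, it then vanishes for all $n$, and this passes to the limit.

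In $\Vcal\setminus\Bcal$, let $\Wcal_n$ be the set where $\chi=0$ and $P_n$ vanishes at a cuspidal angle. It is a submanifold of codimension $3$. Let $\Ecal$ be the set of structures whose jet extension avoids $\Bcal$, and is transverse to $\{\chi=0\}$ and to every $\Wcal_n$, $n\in\Z^*\cup\{\infty\}$. Since $\Bcal$ has codimension at least $4$, Thom's transversality theorem shows that $\Ecal$ is residual, hence dense.

The local equations $P_n(\psi)/(2\pi n)=0$ of the sets $\Wcal_n$ converge in $C^1$ to that of $\Wcal_\infty$. By compactness of $\Z^*\cup\{\infty\}$, the jets of one order higher which lie over $\Bcal$, or violate one of the transversality conditions, form a closed set. Avoiding a closed set of jets is an open condition in the Whitney topology, so $\Ecal$ is open.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
Let $\Ecal$ be given by Lemma \ref{lem:Generic}. The sets $\Dcal_n$ are disjoint by (G2).

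(i) By \eqref{eq:Support}, we have $F=4\Im(\chi e^{2i\psi})+O(|h|)$ uniformly in $n$. If $\chi\neq0$, the leading term is regular of type $\Scal_0$.

From now on $q\in\Ccal$. We rotate the coordinates so that $b>0$. We remove the term in $b_1$ from $F$ and divide by $\frac{15}2b\epsilon$, which does not change the type. Call the result $\hat F$.

(ii) Fix $n$ and put $\lambda=2\epsilon/(15b)$. By Proposition \ref{prop:Support}, $\hat F=\sin3\psi+\lambda(P_n+e)$, where $e=O(\epsilon)$ and the $\pi$-periodic part of $e$ is $\epsilon^2G_n+O(\epsilon^4)$. By (G3), Lemma \ref{lem:Deltoid} applies. By (G2), $P_n$ vanishes at no more than one cuspidal angle. The conclusion is read from \eqref{eq:Table}.

(iii) Let $n$ range over $\R$ in \eqref{eq:Pn}, so that $\nu_n$ describes a line. The zeros of $P_n$ are simple and not cuspidal, unless $\nu_n$ lies on the astroid \eqref{eq:Astroid} or on one of the three lines defined by $P_n(\psi_j)=0$. By (G2), our line meets each of these three lines at most once.

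It meets the astroid at most four times. To see this, use the axes of the astroid. A line parallel to an axis meets it at most twice. A line of positive slope meets each of the two decreasing arcs at most once. It misses one of the two other open quadrants, and meets the strictly convex arc in the last one at most twice. Negative slopes are symmetric.

Outside these at most seven values of $n$, the numbers $m_j$ are locally constant. For large $|n|$, $P_n$ has two zeros modulo $\pi$, so the symbol is $\Scal_1$.

(iv) Formula \eqref{eq:Support} gives, uniformly in $n$,
\begin{equation}
\label{eq:Reduction}
\hat F=f_c+t\,O\big(|n|^{-1}+\epsilon+h^2\big),\qquad c=-\frac{4\pi n\epsilon d}{15b},\qquad t=|c|=\frac{4\pi|d|}{15|b|}\sqrt{|n|h^2}.
\end{equation}
By the symmetries of the model, $f_c$ has the type of $f_{te^{i\alpha}}$ for both signs of $n$, where $\alpha$ is given below. We set
\begin{equation}
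\label{eq:Kappa}
\alpha=\operatorname{dist}\big(\arg d-\tfrac23\arg b,\ \tfrac\pi3\Z\big),\qquad
\kappa_l=\Big(\frac{15\,|b|\,t_l}{4\pi|d|}\Big)^2,\quad l=1,2,3,
\end{equation}
with $t_l$ as in \eqref{eq:Thresholds}. Note that $\alpha=0$ exactly when $q\in\Dcal_\infty$.

Assume that $\alpha>0$. Then the zeros of $P_\infty$ are simple and not cuspidal. We apply Lemma \ref{lem:Deltoid} to \eqref{eq:Reduction} with $\lambda=t$ and $P=\pm P_\infty/|d|$; conditions (a) and (b) are void. We obtain $t_-\in(0,t_1)$ and $n_0$ such that the symbol is $\Scal_1$ whenever $t\leq t_-$, $|n|\geq n_0$ and $|h|$ is small. In particular $\Sigma_n=\Scal_1$ for $|n|\geq n_0$. The finitely many indices $|n|<n_0$ are covered by (ii).

If $t\geq t_-$, then $|n|^{-1}$ and $\epsilon$ are $O(h^2)$, so $\hat F=f_c+t\,O(h^2)$. Choose $t_+>t_3$ large. For $t\geq t_+$, the function $\hat F/t$ is close to a second harmonic of amplitude one, so its type is $\Scal_0$. For $t\in[t_-,t_+]$, Lemma \ref{lem:Model} gives the type, unless $t=t_l+O(h^2)$ for some $l$. This exception means $|n|=\kappa_lh^{-2}+O(1)$, which proves (iv).

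(v) The estimate $\hat F=f_c+t\,O(h^2)$ still holds when $|n|h^2\geq\eta$, and large $t$ is treated as above. The remaining values of $t$ lie in a compact subset of $(0,4)\cup(4,\infty)$. We conclude by Lemma \ref{lem:Model}(i) and the openness of regularity.
\end{proof}

The restrictions on the sequence $(\Sigma_n)$ come from the fact that $(\nu_n)$ is an arithmetic progression. Two of its terms can be chosen freely, which gives the following extension of the independence result of \cite{BGR}.

\begin{prop}[Independence of any two sheets]
\label{prop:Indep}
Let $n\neq n'$ in $\Z^*$ and $l,l'\in\{1,\dots,7\}$. There is a germ of contact structure for which $\Gamma_n$ and $\Gamma_{n'}$ have the symbols $\Scal_l$ and $\Scal_{l'}$ at small heights.
\end{prop}

\begin{proof}
Take $\chi=0$ and $b=\mu=1$. By \eqref{eq:Pn}, the pair $(\nu_n,\nu_{n'})$ can be prescribed through $(c_2,d)$. It suffices to obtain each column of \eqref{eq:Table} from a function $P=\Im(\nu e^{ix})+\sin2x$, $x=2\psi$, with simple zeros.

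For real $\nu$ we have $P=\sin x\,(\nu+2\cos x)$. The values $\nu=3,0,\frac32$ give $\Scal_4,\Scal_5,\Scal_7$. Adding a small imaginary part to them moves the zero $x=0$, and gives $\Scal_1,\Scal_2,\Scal_3$. For $\nu=1$ the zeros are $0,\frac{2\pi}3,\pi,\frac{4\pi}3$. Subtracting a small positive multiple of $\sin(x-\frac{2\pi}3)$ keeps the zero $\frac{2\pi}3$, and moves $0$ and $\frac{4\pi}3$ to the left. This gives $\Scal_6$.
\end{proof}

By Theorem \ref{thm:Main}, the germs with $l,l'\geq4$ do not occur in $\Ecal$.

The same model describes how a fixed sheet passes from four to six cusps when the base point approaches $\Ccal$. For the first conjugate locus, the swallow tail which starts this transition is pictured in \cite{BGR}.

\begin{cor}[Transition near the degenerate curve]
Let $(\Delta,\g)\in\Ecal$ and fix $n\in\Z^*$. Consider a sequence of base points outside $\Ccal$ converging to a point of $\Ccal$, and heights $h\to0$ with $nh>0$. Assume that, along this sequence,
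\[
\frac{8|\chi|\sqrt{|n|}}{15\,|b|\,|h|}\to t\in(0,\infty),\qquad \operatorname{dist}\big(\arg\chi-\tfrac23\arg b,\ \tfrac\pi3\Z\big)\to\alpha,
\]
and let $t_1,t_2,t_3$ be given by \eqref{eq:Thresholds}. Then $\Gamma_n(h)$ eventually has type $\Scal_0$ if $t>t_3$, type $\Scal_8$ if $t_2<t<t_3$, type $\Scal_4$ if $t_1<t<t_2$, and type $\Scal_1$ if $t<t_1$.
\end{cor}

\begin{proof}
The expansion \eqref{eq:Support} is locally uniform in the base point. With $b>0$, it gives $\hat F=f_c+O(\epsilon)$, where $c=-8\chi/(15b\epsilon)$. We conclude by Lemma \ref{lem:Model}(i) and the openness of regularity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} A. Agrachev, Exponential mappings for contact sub-Riemannian structures. \textit{J. Dynam. Control Systems} 2 (1996), 321--358.

\bibitem{ABB} A. Agrachev, D. Barilari, U. Boscain, \textit{A Comprehensive Introduction to Sub-Riemannian Geometry}. Cambridge University Press, 2019.

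\bibitem{ACG} A. Agrachev, H. Chakir, J.-P. Gauthier, Sub-Riemannian metrics on $\R^3$. In \textit{Geometric Control and Non-holonomic Mechanics}, Canad. Math. Soc. Conf. Proc. 25, 1998.

\bibitem{ACGZ} A. Agrachev, G. Charlot, J.-P. Gauthier, V. Zakalyukin, On sub-Riemannian caustics and wave fronts for contact distributions in the three-space. \textit{J. Dynam. Control Systems} 6 (2000), 365--395.

\bibitem{AG} A. Agrachev, J.-P. Gauthier, On the Dido problem and plane isoperimetric problems. \textit{Acta Appl. Math.} 57 (1999), 287--338.

\bibitem{AFITT} M. Arnold, D. Fuchs, I. Izmestiev, S. Tabachnikov, E. Tsukerman, Iterating evolutes and involutes. arXiv:1510.07742.

\bibitem{BGR} B. Bonnet, J.-P. Gauthier, F. Rossi, Generic singularities of the 3D-contact sub-Riemannian conjugate locus. \textit{C. R. Math. Acad. Sci. Paris} 357 (2019); arXiv:1812.01508 (whose numbering we follow).

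\bibitem{CGK} H. Chakir, J.-P. Gauthier, I. Kupka, Small sub-Riemannian balls on $\R^3$. \textit{J. Dynam. Control Systems} 2 (1996), 359--421.

\bibitem{CHT} Y. Colin de Verdi\`ere, L. Hillairet, E. Tr\'elat, Spiraling of sub-Riemannian geodesics around the Reeb flow in the 3D contact case. arXiv:2102.12741.

\bibitem{S} L. Sacchelli, Short geodesics losing optimality in contact sub-Riemannian manifolds and stability of the 5-dimensional caustic. \textit{SIAM J. Control Optim.} 57 (2019); arXiv:1812.11340.

\end{thebibliography}

\end{document}
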